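# The Alternated Inertial Subgradient Extragradient Method with Arbitrary Subgradients: Convergence Conditions and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient extragradient method for equilibrium problems builds a half-space from a subgradient of the bifunction. Its convergence proofs need a particular subgradient, and we ask what happens when an arbitrary one is used. Consider a monotone bifunction satisfying a product-type Lipschitz condition, with a compact convex feasible set in a Euclidean space. We prove that the alternated inertial method, without the fixed point step, converges for every choice of subgradients if the initial step is small and the kinks of the bifunction are flat. Flatness covers polyhedral terms and group norms. Planar examples show that convergence can fail if flatness is dropped, if a nonexpansive fixed point step is added, or if the step is restricted only by the Lipschitz constant. For strongly monotone mixed variational inequalities in Hilbert space, we find the exact step threshold when there is no inertia and no fixed point step.

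*Key words and phrases.* equilibrium problem; subgradient extragradient method; alternated inertia; nonsmooth bifunction; invariant measure.

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $L:X\times X\to\mathbb R$ satisfy $L(x,x)=0$. The equilibrium problem asks for $p\in D$ such that
$$L(p,y)\ge0\quad\text{for all }y\in D.\tag{1.1}$$
Its solution set is denoted by $S$. In the common solution problem, $p$ must also be a fixed point of a mapping $T:X\to X$.

Quoc, Muu and Nguyen [2] carried the extragradient method over to (1.1). For variational inequalities, Censor, Gibali and Reich [3] replaced the second projection onto $D$ by a projection onto a half-space. Hieu [4] adapted this idea to bifunctions. From a point $t_n$, one computes
$$\begin{cases}v_n=\arg\min_{y\in D}\{\delta_nL(t_n,y)+\frac12\|y-t_n\|^2\},\\ X_n=\{y\in X:\langle t_n-\delta_nU_n-v_n,\,y-v_n\rangle\le0\},\quad U_n\in\partial_2L(t_n,v_n),\\ z_n=\arg\min_{y\in X_n}\{\delta_nL(v_n,y)+\frac12\|y-t_n\|^2\}.\end{cases}\tag{1.2}$$
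Further versions appear in [5, 6]. In 2026, Amir et al. [1] combined (1.2) with alternated inertia (see [7]), a self-adaptive step and a Mann step for $T$.

The convergence analysis of (1.2) uses the inclusion $S\subset X_n$. This holds if $U_n$ is *compatible*, meaning that
$$t_n-\delta_nU_n-v_n\in N_D(v_n).\tag{1.3}$$
A compatible subgradient always exists. When $L(t_n,\cdot)$ has a kink at $v_n$, however, finding one requires dual information about the first subproblem. A subgradient oracle generally returns a different one, and then $X_n$ may contain no solution.

The algorithm of [1] leaves $U_n$ free. Does it still converge? We know of no earlier study of this question. Our answers are as follows.

(a) Suppose that $X$ is finite dimensional, $D$ is compact and $T=I$. Let $L$ be monotone, satisfy a product-type Lipschitz condition and have flat kinks. Then all sufficiently small initial steps give convergence, whatever the starting points and subgradients (Theorem 3.1).

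(b) A kink along a circle can trap the iterates for all small steps. A single flat kink can do so when $T$ is a reflection. Even for flat kinks and $T=I$, the Lipschitz constant alone does not determine a safe step (Theorem 3.2). In particular, [1, Theorem 3.1] is false if $U_n$ is left free.

(c) Consider mixed variational inequalities with a $\gamma$-strongly monotone, $\Lambda$-Lipschitz operator, with $T=I$, no inertia and a constant step $\delta<1/\Lambda$. Convergence holds for all problems and all subgradients exactly when $\delta<2\gamma/\Lambda^2$ (Theorem 3.3). This is the classical bound for the forward–backward method, which has no second subproblem.

In (a), a single iteration can move away from the solutions. We show that such iterations are too rare to matter. The proof borrows two ideas: the description of constant-step algorithms by invariant measures of a limiting flow [8], and the affine structure of contraction semigroups on their limit sets, due to Dafermos and Slemrod [9].

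Section 2 collects the tools, Section 3 contains the results and proofs, and Section 4 concludes.

## 2. Preliminaries

We write $P_D$ for the metric projection, $N_D$ for the normal cone, $\mathbb B$ for the closed unit ball, and $\partial_2L(x,y)$ for the subdifferential of $L(x,\cdot)$ at $y$. Put
$$\Delta(x,y,z)=L(x,z)-L(x,y)-L(y,z).$$
The bifunction $L$ is *monotone on $D$* if $L(x,y)+L(y,x)\le0$ for all $x,y\in D$.

**Definition 2.1.** The bifunction $L$ has *flat kinks* if there are finitely many hyperplanes $H_j=\{y:\langle a_j,y\rangle=b_j\}$, $1\le j\le m$, with the following property. Writing $I(v)=\{j:v\in H_j\}$, we have
$$U-U'\in\operatorname{span}\{a_j:j\in I(v)\}\quad\text{for all }x\in X,\ v\in D,\ U,U'\in\partial_2L(x,v).$$

For example, let $L(x,y)=L_0(x,y)+g(y)-g(x)$ on $\mathbb R^d$, with $L_0(x,\cdot)$ convex and differentiable. Then $L$ has flat kinks if $g$ is a finite sum of maxima of finitely many affine functions and of Euclidean norms $\|By-b\|$. For a maximum, take the hyperplanes on which two pieces agree. For a norm, take those given by the rows of $By=b$. This covers $\ell^1$, $\ell^\infty$, hinge, group and discrete total variation terms.

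**Lemma 2.1** ([10]). *Let $L$ be monotone on $D$, with each $L(x,\cdot)$ convex and continuous and each $L(\cdot,y)$, $y\in D$, upper semicontinuous on $D$. Then*
$$A(x)=\{w:\langle w,y-x\rangle\le L(x,y)\ \ \forall y\in D\}=\partial_2L(x,x)+N_D(x),\qquad x\in D,$$
*defines a maximal monotone operator with domain $D$ and zero set $S$. In particular, its graph is closed, and $S$ is closed and convex.*

**Lemma 2.2** ([11, Theorem 3.1]). *For this operator and $y_0\in D$, the inclusion $-y'(s)\in A(y(s))$ has a unique Lipschitz solution $y(s)=\Psi_sy_0\in D$ with $y(0)=y_0$. It satisfies $\|y'(s)\|\le\operatorname{dist}(0,A(y_0))$ almost everywhere. The maps $\Psi_s$, $s\ge0$, form a semigroup of nonexpansive maps whose common fixed point set is $S$.*

## 3. Main Results

**Assumption 3.1.**

- (c1) $L$ is monotone on $D$, and for some $\Lambda>0$ we have $\Delta(x,y,z)\le\Lambda\|x-y\|\|y-z\|$ on $X$.
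- (c2) Each $L(x,\cdot)$ is convex and continuous on $X$.
- (c3) $S\ne\emptyset$.
- (c4) $\mu\in(0,1)$, $\theta\in[0,1)$ and $0<\delta_1\le\mu/\Lambda$.

The inequality in (c1) implies the usual Lipschitz-type condition with both constants $\Lambda/2$. It holds for the examples after Definition 2.1 when $\nabla_2L_0(\cdot,y)$ is $\Lambda$-Lipschitz for every $y$. For $x,x',y\in D$, (c1) gives
$$L(x',y)\le L(x,y)-L(x,x')+\Lambda\|x'-x\|\|x-y\|.$$
Hence $L(\cdot,y)$ is upper semicontinuous on $D$, and Lemmas 2.1 and 2.2 apply.

**Algorithm 3.1** ([1]). Choose $u_0,u_1\in X$ and $\tau_n\in(0,1)$. For $n\ge1$:

**Step 1.** Put $t_n=u_n$ for even $n$, and $t_n=u_n+\theta(u_n-u_{n-1})$ for odd $n$.

**Step 2.** Compute (1.2) with any $U_n\in\partial_2L(t_n,v_n)$, and put $u_{n+1}=(1-\tau_n)z_n+\tau_nTz_n$.

**Step 3.** Put $r_n=t_n-v_n$ and $e_n=z_n-v_n$. If $\Delta(t_n,v_n,z_n)\le0$, set $\delta_{n+1}=\delta_n$. Otherwise set
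$$\delta_{n+1}=\min\Big\{\delta_n,\ \frac{\mu(\|r_n\|^2+\|e_n\|^2)}{2\Delta(t_n,v_n,z_n)}\Big\}.$$

A *run* is any sequence obtained in this way. By (c1), the quotient in Step 3 is at least $\mu/\Lambda$. Under Assumption 3.1, every run therefore has the constant step $\delta=\delta_1$. We write $\kappa=\delta\Lambda<1$.

The first lemma describes one iteration. The case $p\in X_n$ of part (ii) is the standard estimate of [1, 4, 5].

**Lemma 3.1.** *Under Assumption 3.1, the following hold for every run and every $p\in S$.*

*(i) $\|e_n\|\le\kappa\|r_n\|$, and $r_n-d_n\in\delta A(v_n)$ for some $d_n$ with $\|d_n\|\le\kappa\|r_n\|$.*

*(ii) We have*
$$\|z_n-p\|^2\le\|t_n-p\|^2-(1-\kappa^2)\|r_n\|^2+E_n,\tag{3.1}$$
*where $E_n=0$ if $p\in X_n$, and $E_n=4\kappa\|r_n\|\|v_n-p\|$ otherwise.*

*(iii) If $L$ has flat kinks and $I(v_n)\subset I(p)$, then $p\in X_n$.*

*Proof.* We drop the index $n$, except in $X_n$. Since $z\in X_n$,
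$$\delta(L(t,z)-L(t,v))\ge\delta\langle U,e\rangle\ge\langle r,e\rangle.$$
Optimality of $z$ gives $\delta(L(v,y)-L(v,z))\ge\langle t-z,y-z\rangle$ for $y\in X_n$. Adding these inequalities and using (c1), we get
$$\langle t-z,y-z\rangle+\langle r,e\rangle\le\delta L(v,y)+\kappa\|r\|\|e\|,\qquad y\in X_n.\tag{3.2}$$
The choice $y=v$ gives $\|e\|\le\kappa\|r\|$.

By (c1), $L(x,\cdot)-L(x,y)\le L(y,\cdot)+\Lambda\|x-y\|\,\|\cdot-y\|$, with equality at $y$. The sum rule yields
$$\partial_2L(x,y)\subset\partial_2L(y,y)+\Lambda\|x-y\|\mathbb B.\tag{3.3}$$
Optimality of $v$ provides $U^*\in\partial_2L(t,v)$ with $r-\delta U^*\in N_D(v)$. Applying (3.3) to $U^*$ completes (i).

If $p\in X_n$, take $y=p$ in (3.2). Monotonicity gives $L(v,p)\le0$, so
$$\|z-p\|^2-\|t-p\|^2+\|r\|^2+\|e\|^2\le2\kappa\|r\|\|e\|\le\kappa^2\|r\|^2+\|e\|^2.$$
In general, we use the identity
$$\|z-p\|^2-\|t-p\|^2=\|e\|^2-\|r\|^2+2\langle e-d,v-p\rangle-2\langle r-d,v-p\rangle.\tag{3.4}$$
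The last inner product is nonnegative because $0\in A(p)$. Together with (i), this proves (ii).

In (iii), $p-v$ is orthogonal to $a_j$ for every $j\in I(v)$, and hence to $U-U^*$. Thus $\langle r-\delta U,p-v\rangle=\langle r-\delta U^*,p-v\rangle\le0$. ∎

When $T=I$, we write $x_k=u_{2k}=t_{2k}$. Then
$$t_{2k+1}=z_{2k}+\theta(z_{2k}-x_k),\qquad x_{k+1}=z_{2k+1}.$$
The next lemma is the usual two-step estimate for alternated inertia.

**Lemma 3.2.** *Let Assumption 3.1 hold and $T=I$. Suppose that, for $n=2k,2k+1$,*
$$\|z_n-p\|^2\le\|t_n-p\|^2-(1-\beta)\|r_n\|^2+E_n,\qquad E_n\ge0,$$
*and that $\sigma=1-\beta-\theta(1+\kappa)^2>0$. Then*
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\sigma(\|r_{2k}\|^2+\|r_{2k+1}\|^2)+2E_{2k}+E_{2k+1}.\tag{3.5}$$

*Proof.* Combine the two hypotheses with $\|z_{2k}-x_k\|\le(1+\kappa)\|r_{2k}\|$ and the identity
$$\|t_{2k+1}-p\|^2=(1+\theta)\|z_{2k}-p\|^2-\theta\|x_k-p\|^2+\theta(1+\theta)\|z_{2k}-x_k\|^2.\qquad∎$$

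In Lemmas 3.3–3.5, Assumption 3.1 holds, $X$ is finite dimensional, $D$ is compact and $T=I$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $L$, $\Lambda$, $D$, $\theta$ and the hyperplanes $H_j$. We first show that every run with a small step follows the flow $\Psi$.

**Lemma 3.3.** *Put $h=(2+\theta)\delta$. For $\delta$ below a bound independent of the run, every run satisfies the following for all large $k$:*

*(i) $\|r_n\|\le C\delta$ and $\|v_n-x_k\|\le C\delta$ for $n=2k,2k+1$;*

*(ii) $\|x_{k+j}-\Psi_{jh}P_Dx_k\|^2\le C(1+j)\delta^2$ for all $j\ge0$.*

*Proof.* For a fixed $x$, the subgradients of $L(x,\cdot)$ are bounded on $D$. By (3.3), there is $M$ such that each $A(y)$, $y\in D$, contains a vector of norm at most $M$.

Take such a vector $y^*$ for $y=P_Dt_n$, and put $\xi=r_n-d_n-\delta y^*$. Then $\langle\xi,v_n-y\rangle\ge0$ and $v_n-y=(t_n-y-d_n-\delta y^*)-\xi$. Hence $\|\xi\|\le\|t_n-y-d_n-\delta y^*\|$, which gives
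$$(1-2\kappa)\|r_n\|\le\operatorname{dist}(t_n,D)+2M\delta.$$
Also,
$$\operatorname{dist}(t_{n+1},D)\le\|t_{n+1}-v_n\|\le(\kappa+\theta(1+\kappa))\|r_n\|.$$
For small $\delta$, these inequalities imply $\|r_{n+1}\|\le\frac{1+\theta}2\|r_n\|+4M\delta$. This proves (i), and shows that $d_n$ and $e_n$ are eventually $O(\delta^2)$.

Now let $y\in D$ and $y^*\in A(y)$ with $\|y^*\|\le M$. For $n=2k,2k+1$, the inequality $\langle r_n-d_n-\delta y^*,v_n-y\rangle\ge0$ and (i) give
$$\langle t_n-z_n-\delta y^*,x_k-y\rangle\ge-C\delta^2.$$
Since $x_k-x_{k+1}=(1+\theta)(t_{2k}-z_{2k})+(t_{2k+1}-z_{2k+1})$, it follows that
$$\langle x_k-x_{k+1}-hy^*,x_k-y\rangle\ge-C\delta^2.\tag{3.6}$$

Let $y(s)=\Psi_sP_Dx_k$ and $\varepsilon_j=x_{k+j}-y(jh)$. Apply (3.6) at the index $k+j$ to the pair $(y(s),-y'(s))$, and average over $s\in[jh,(j+1)h]$. On this interval $y(s)=y(jh)+O(\delta)$, so
$$\langle\varepsilon_j-\varepsilon_{j+1},\varepsilon_j\rangle\ge-C\delta^2.$$
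Since $\varepsilon_{j+1}-\varepsilon_j=O(\delta)$, we obtain $\|\varepsilon_{j+1}\|^2\le\|\varepsilon_j\|^2+C\delta^2$. As $\varepsilon_0=O(\delta)$, (ii) follows. ∎

The next lemma says that a recurrent trajectory spends no time on a hyperplane that misses its centre. The first paragraph of the proof follows the idea of [9].

**Lemma 3.4.** *Let $\nu$ be a $\Psi$-invariant probability measure on $D$. For $\nu$-almost every $x$, there is $\bar x\in S$ such that $I(x)\subset I(\bar x)$ and*
$$\|x-p\|^2=\|x-\bar x\|^2+\|\bar x-p\|^2\quad\text{for all }p\in S.\tag{3.7}$$

*Proof.* Let $K=\operatorname{supp}\nu$, so that $\Psi_sK\subset K$. The continuous function $\|x-y\|-\|\Psi_sx-\Psi_sy\|$ is nonnegative and has zero integral against $\nu\otimes\nu$. It therefore vanishes on $K\times K$. Integrating in $x$ alone shows that it vanishes on $K\times S$. Thus $\Psi_s$ is isometric on $K\cup S$. For a convex combination $y=\sum\lambda_iy_i$ of points of this set,
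$$\Big\|\Psi_sy-\sum\lambda_i\Psi_sy_i\Big\|^2=\sum\lambda_i\|\Psi_sy-\Psi_sy_i\|^2-\sum\lambda_i\|y-y_i\|^2\le0.$$
Hence $\Psi_s$ is affine on $\operatorname{conv}(K\cup S)$.

Fix $p_0\in S$. The maps $\Psi_s$ induce a continuous semigroup of linear isometries of the span of $(K\cup S)-p_0$. So there is a skew operator $\Omega$ on this span such that
$$\Psi_sx=p_0+e^{s\Omega}(x-p_0),\qquad x\in\operatorname{conv}(K\cup S).$$
For $x\in K$, the time average of $\Psi_sx$ is $\bar x=p_0+P_{\ker\Omega}(x-p_0)$. It lies in $\operatorname{conv}K$ and is fixed by $\Psi$, so $\bar x\in S$. Since $S-p_0\subset\ker\Omega$, (3.7) holds.

Let $Z_j=\{x\in K\cap H_j:\bar x\notin H_j\}$. The point $\bar x$ is constant along each orbit in $K$. If $\bar x\notin H_j$, the analytic function $s\mapsto\langle a_j,\Psi_sx\rangle-b_j$ has nonzero mean, and so has only countably many zeros. Thus every orbit in $K$ spends zero time in $Z_j$. Invariance and Fubini's theorem give
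$$\nu(Z_j)=\int\!\!\int_0^1\mathbf 1_{Z_j}(\Psi_sx)\,ds\,d\nu(x)=0.\qquad∎$$

When $S$ is not a singleton, we need a Lyapunov function that favours solutions lying on many of the hyperplanes. For weights $0<w_0<\dots<w_m$, put
$$V(x)=\min_{p\in S}\big(\|x-p\|^2-w_{|I(p)|}\big).$$
The minimum is attained by lower semicontinuity, and $V$ is continuous. Let $\Pi(x)$ be the set of minimizers. For $\eta\ge0$, define
$$B_\eta=\{x\in X:\operatorname{dist}(x,H_j)\le\eta\text{ for some }p\in\Pi(x)\text{ and some }j\notin I(p)\}.$$

**Lemma 3.5.** *The weights can be chosen so that each $B_\eta$ is closed, $\bigcap_{\eta>0}B_\eta=B_0$, and $\nu(B_0)=0$ for every $\Psi$-invariant probability measure $\nu$.*

*Proof.* Put $w_m=1$. Given $w_{i+1}$, choose $w_i\in(0,w_{i+1}/2)$ with the following property. Whenever $x,p\in S$ and $\|x-p\|^2\le w_i$, there is $p'\in S$ with
$$I(p')\supset I(x)\cup I(p),\qquad\|x-p'\|^2<w_{i+1}/2.$$
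Every small $w_i$ works. Otherwise, compactness would give violating pairs with fixed index sets and a common limit, and this limit would serve as $p'$.

We claim that
$$x\in S,\ p\in\Pi(x)\quad\Longrightarrow\quad I(x)\subset I(p).\tag{3.8}$$
Let $i=|I(p)|$. Since $V(x)<0$, we have $\|x-p\|^2<w_i$. If $I(x)\not\subset I(p)$, then $i<m$ and the point $p'$ above has $|I(p')|\ge i+1$. This gives $V(x)<-w_{i+1}/2<-w_i\le V(x)$, a contradiction.

For $x$ as in Lemma 3.4, (3.7) shows that $\Pi(x)=\Pi(\bar x)$. Every $p\in\Pi(x)$ then satisfies $I(x)\subset I(\bar x)\subset I(p)$, by (3.8). Hence $\nu(B_0)=0$.

Finally, let $y_l\in B_{\eta_l}$ with $y_l\to x$ and $\eta_l\to\eta$. Along a subsequence, the corresponding points $p_l$ converge to some $p$, while $I(p_l)=J$ and the index $j\notin J$ are fixed. Then $J\subset I(p)$, and
$$V(x)=\|x-p\|^2-w_{|J|}\ge\|x-p\|^2-w_{|I(p)|}\ge V(x).$$
So $I(p)=J$, $p\in\Pi(x)$ and $x\in B_\eta$. This proves the remaining assertions. ∎

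We can now prove the main theorem.

**Theorem 3.1.** *Let $X$ be finite dimensional, $D$ compact and $T=I$. Suppose that $L$ satisfies (c1)–(c3) and has flat kinks. For every $\mu\in(0,1)$ and $\theta\in[0,1)$, there is $\delta_0>0$ such that every run with $0<\delta_1\le\delta_0$ converges to a point of $S$. The number $\delta_0$ does not depend on the starting points or on the subgradients chosen.*

*Proof.* Take $\delta\le\mu/\Lambda$ so small that Lemma 3.3 applies and $\sigma=1-\kappa^2-\theta(1+\kappa)^2\ge(1-\theta)/2$. In each run, discard the finitely many indices not covered by Lemma 3.3.

*Step 1: a run that comes near $S$ converges.* For $p\in S$, choose $\rho(p)>0$ so that the open ball of radius $2\rho(p)$ about $p$ meets only those $H_j$ that contain $p$. Cover $S$ by finitely many open balls with centres $p_i\in S$ and radii $\rho(p_i)$. Call their union $W$, and require $C\delta<\min_i\rho(p_i)$.

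Suppose that $\|x_k-p_i\|<\rho(p_i)$ for some $k$ and $i$. Then $I(v_n)\subset I(p_i)$ for $n=2k,2k+1$. By Lemma 3.1, (3.5) holds for $p_i$ with no error terms. By induction, it holds at all later indices, so $r_n\to0$.

Let $p$ be a cluster point of $(x_k)$. Since $r_n-d_n\in\delta A(v_n)$ and $A$ has closed graph, $p\in S$. Now $\|v_n-x_k\|\to0$ for $n=2k,2k+1$, so the same induction applies to $p$ from some index on. Hence $\|x_k-p\|$ is eventually nonincreasing. It follows that $x_k\to p$ and $u_n\to p$.

*Step 2: any other run visits $B_{C\delta}$ with positive frequency.* Suppose that a run does not converge to a solution. Then $x_k\notin W$ for all $k$. For small $\delta$, the points $v_{2k}$ stay outside a fixed open neighbourhood of $S$. By compactness and the closed graph property, $\operatorname{dist}(0,A(\cdot))$ has a positive lower bound on the part of $D$ outside this neighbourhood. Lemma 3.1(i) gives $\|r_{2k}\|\ge c\delta$, with $c>0$ independent of $\delta$ and of the run.

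Apply (3.5) with $p\in\Pi(x_k)$. If $x_k\notin B_{C\delta}$, every $H_j$ through $v_{2k}$ or $v_{2k+1}$ contains $p$, so both error terms vanish. In any case they are $O(\delta^2)$. Therefore
$$V(x_{k+1})\le V(x_k)-\sigma c^2\delta^2+C'\delta^2\,\mathbf 1_{B_{C\delta}}(x_k),$$
with $C'$ independent of $\delta$ and of the run. The sequence $V(x_k)$ is bounded, so
$$\liminf_{N\to\infty}\frac1N\,\#\{k\le N:x_k\in B_{C\delta}\}\ge c_1:=\frac{(1-\theta)c^2}{2C'}>0.\tag{3.9}$$

*Step 3: passage to an invariant measure.* If the theorem fails, there are such runs with steps $\delta^{(l)}\to0$. For the $l$-th run, let $\nu_l$ be a weak limit point of the empirical measures of $(x_k)$. Let $\nu$ be a weak limit point of $(\nu_l)$. These measures are supported in one compact set, and $\nu$ is supported in $D$.

Let $\varphi$ be 1-Lipschitz and $s\ge0$. Lemma 3.3(ii) with $j=\lfloor s/h\rfloor$ gives
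$$\Big|\int\varphi\circ\Psi_s\circ P_D\,d\nu_l-\int\varphi\,d\nu_l\Big|\le C\big(\delta^{(l)}+\sqrt{s\,\delta^{(l)}}\big).$$
Thus $\nu$ is $\Psi$-invariant.

Each $B_\eta$ is closed. By (3.9) and the portmanteau theorem, $\nu(B_\eta)\ge c_1$ for every $\eta>0$. Hence $\nu(B_0)\ge c_1$, contradicting Lemma 3.5. ∎

We turn to the counterexamples. In all of them, $X=\mathbb C\cong\mathbb R^2$, $D=2\mathbb B$, and
$$L(x,y)=\langle\lambda x,y-x\rangle+g(y)-g(x),\qquad\lambda\ne0,\quad\operatorname{Re}\lambda\ge0,\tag{3.10}$$
where $g\ge0$ is convex and vanishes on $\mathbb B$. Conditions (c1) and (c2) hold with $\Lambda=|\lambda|$.

Moreover, $S=\{0\}$. Indeed, every $w\in\partial g(x)+N_D(x)$ satisfies $\langle w,x\rangle\ge|w|$, because $\mathbb B\subset D$ and $g=0$ on $\mathbb B$. For $w=-\lambda x$, this forces $x=0$.

**Lemma 3.6.** *Let $\theta=0$, $T=I$, $\delta|\lambda|\le\mu$ and $\zeta=1-\delta\lambda$. Let $Q$ be a closed convex set with $\mathbb B\subset Q\subset|\zeta|\mathbb B$. If $g=G\operatorname{dist}(\cdot,Q)$ with $G$ large enough, then some run for (3.10) satisfies $|u_n|\ge1$ for all $n$.*

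*Proof.* Put $R=(2+2\kappa)/(1-\kappa)$, take $G>2R/\delta$, and start from $u_0=u_1=1$. Suppose that $1\le|t|\le R$. Then $\zeta t\notin\operatorname{int}Q$ and $\operatorname{dist}(\zeta t,Q)\le2R<\delta G$. Hence $v=P_Q(\zeta t)$ lies on $\partial Q$.

Write $\zeta t-v=|\zeta t-v|\,\omega$, where $\omega$ is a unit outer normal to $Q$ at $v$. Choose $U=\lambda t+G\omega$. Then $t-\delta U-v$ is a negative multiple of $\omega$, so
$$|z|\ge\langle\omega,z\rangle\ge\langle\omega,v\rangle\ge1.$$
Lemma 3.1(i) gives $|z|\le2+\kappa(R+2)=R$. The claim follows by induction. ∎

**Theorem 3.2.** *Let $\mu\in(0,1)$, and take $\lambda=i$ in (3.10). In each case below, the unique solution $0$ is fixed by $T$, but some run satisfies $|u_n|\ge1$ for all $n$.*

*(a) $g(y)=\max\{0,|y|-1\}$ and $T=I$, with any $\theta\in[0,1)$ and any $0<\delta_1\le\min\{\mu,1/10\}$.*

*(b) $g(y)=\max\{0,\operatorname{Re}y-1\}$, $T$ is complex conjugation and $\tau_n=1/2$, with any $\theta\in[0,1)$ and any $0<\delta_1\le\mu$.*

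*(c) $T=I$, $\theta=0$ and $0<\delta_1\le\mu$, with a suitable $g$ depending on $\delta_1$.*

*In (b) and (c), the bifunction has flat kinks.*

*Proof.* (a) Start from $u_0=u_1=1$. We prove by induction that
$$1-3\delta^4\le|t_n|^2\le1+\delta,\qquad1\le|z_n|^2\le1+3\delta^4.\tag{3.11}$$

Suppose that $t$ satisfies the first pair of bounds, and put $\varrho=|(1-i\delta)t|$. Then $1<\varrho\le1+0.56\delta$. Hence $v=(1-i\delta)t/\varrho$ lies on the unit circle, and
$$|r|\le\delta|t|+\varrho-1\le1.7\delta.$$
Choose $U=it+v$, which uses the gradient of the branch $|y|-1$ of $g$. Then $t-\delta U-v=(\varrho-1-\delta)v$, so $X_n=\{y:\langle v,y\rangle\ge1\}$.

The point $z$ minimizes $\delta g(y)+\frac12|y-(t-i\delta v)|^2$ over $X_n$. Since $|t-i\delta v|\le\varrho+\delta|r|<1+\delta$, the unconstrained minimizer lies in $\mathbb B$. Therefore $z$ is not interior to $X_n$, and $\langle v,z\rangle=1$. Thus $|z|^2=1+|e|^2$, where $|e|\le\delta|r|\le1.7\delta^2$. This gives the second pair of bounds.

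For odd $n$, we have $t_{n+1}=z_n$, which satisfies the first pair. For even $n$, both $|t_n|^2=|z_{n-1}|^2$ and $|z_n|^2$ lie in $[1,1+3\delta^4]$, and $|z_n-t_n|\le1.87\delta$. Consequently,
$$|t_{n+1}|^2=(1+\theta)|z_n|^2-\theta|t_n|^2+\theta(1+\theta)|z_n-t_n|^2$$
lies between $1-3\delta^4$ and $1+6\delta^4+7\delta^2\le1+\delta$. This proves (3.11).

(b) For $t=1$, we have $v=1-i\delta$. Choose $U=i+1$. Then $X_n=\{y:\operatorname{Re}y\ge1\}$. Since $t-i\delta v=1-\delta^2-i\delta$, the second subproblem gives $z=1-i\delta$. Hence $(z+Tz)/2=1$, and $u_n\equiv1$ is a run.

(c) Apply Lemma 3.6 to a regular $N$-gon $Q$ circumscribed about $\mathbb B$, with $\tan(\pi/N)\le\delta$. Its circumradius is at most $\sqrt{1+\delta^2}=|\zeta|$. The function $g$ is differentiable off $\partial Q$. At a point of $\partial Q$, its subgradients are spanned by the normals of the sides through that point. So the kinks are flat. ∎

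In case (a), the parameters can be chosen to satisfy [1, Assumption 3.1]. This justifies the statement about [1] in the introduction.

Under strong monotonicity, no restriction on the kinks or on the dimension is needed.

**Theorem 3.3.** *Let $X$ be a real Hilbert space, $T=I$, and*
$$L(x,y)=\langle F(x),y-x\rangle+g(y)-g(x),$$
*where $g:X\to\mathbb R$ is convex and continuous, and $F:X\to X$ is $\gamma$-strongly monotone and $\Lambda$-Lipschitz, $0<\gamma\le\Lambda$. Assume (c4). If*
$$\max\Big\{\frac{\delta\Lambda^2}{2\gamma},\,\delta^2\Lambda^2\Big\}+\theta(1+\delta\Lambda)^2<1,\tag{3.12}$$
*then every run converges in norm to the unique solution.*

*For $\theta=0$, condition (3.12) reads $\delta<2\gamma/\Lambda^2$ and is sharp. Whenever $2\gamma/\Lambda^2\le\delta\le\mu/\Lambda$, some planar problem with these constants has a run that does not converge to its solution.*

*Proof.* The operator $A=F+\partial g+N_D$ is maximal and $\gamma$-strongly monotone, so it has a unique zero $p$. In Lemma 3.1(i) we may take $d=\delta(F(t)-F(v))$.

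Let $J$ be the proximal map of $\delta g$ plus the indicator function of $X_n$. The vector $t-\delta U-v$ is normal to $X_n$ at $v$, so $v=J(t-\delta F(t))$. Also $z=J(t-\delta F(v))$. Since $J$ is firmly nonexpansive,
$$\|e\|^2+\|e-d\|^2\le\|d\|^2\le\kappa^2\|r\|^2.$$
Furthermore, $\langle r-d,v-p\rangle\ge\delta\gamma\|v-p\|^2$. Inserting this in (3.4) gives
$$\|z-p\|^2-\|t-p\|^2\le\|e\|^2+\frac{\|e-d\|^2}{2\delta\gamma}-\|r\|^2\le-(1-\beta)\|r\|^2,$$
where $\beta$ is the maximum in (3.12). By Lemma 3.2, $r_n\to0$. Since $\delta\gamma\|v_n-p\|\le2\|r_n\|$, we get $v_n\to p$ and $u_{n+1}=z_n\to p$.

For sharpness, take $\lambda=\gamma+i\sqrt{\Lambda^2-\gamma^2}$ in (3.10). Then $|\zeta|^2=1-2\delta\gamma+\delta^2\Lambda^2\ge1$, and Lemma 3.6 applies with $Q=\mathbb B$. ∎

## 4. Conclusion

The choice of subgradient in (1.2) can decide whether the method converges, even for monotone problems in the plane. Under the hypotheses of Theorem 3.1, the choice is harmless for small steps, because the limiting rotations spend no time on flat kinks that miss their centres. A circular kink or a fixed point step can hold the iterates on a kink indefinitely. In those settings, condition (1.3) should be made part of the algorithm.

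The bound $\delta_0$ comes from compactness and is not explicit. We have not settled whether Theorem 3.1 extends to infinite dimensions, to unbounded feasible sets, to pseudomonotone bifunctions, or to the usual sum-of-squares Lipschitz-type condition.
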